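# The Sample Cost of Privatising an Arbitrary Fairness Aware Plug-In Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP Plug-in algorithm of Khurana et al. (2021) fits a class probability estimator for the sensitive attribute and then makes it $\epsilon_p$-differentially private. Their accuracy guarantee covers only regularised convex risk minimisers. We determine what privatisation costs for an arbitrary estimator that uses $m$ records. Suppose the features have density at most $B$ with respect to a public measure. Then $O(m\log m\,\log(B/\tau)/\epsilon_p)$ records suffice to match the non-private regret for all cost and trade-off parameters, up to any fixed factor above one and an additive $\tau$. For polynomially small $\tau$, both logarithms are necessary. Without a density bound, the cost becomes $(m/\epsilon_p)^2$, up to one logarithm.

## 1. Introduction and Related Work

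A plug-in classifier replaces the unknown regression functions in a Bayes Optimal Classifier (BOC) by class probability estimators (CPEs). Its appeal is that any CPE will do. Menon and Williamson (2018) gave such a classifier for fairness-aware learning, and Khurana et al. (2021) bounded its regret in terms of the accuracy of whichever CPEs are used. The latter also introduced DP Plug-in, which protects the sensitive attribute by differential privacy (DP), in the sense of Jagielski et al. (2019). It privatises the one CPE that reads the attribute and reuses it for all hyper-parameters. Here the freedom of choice is lost: their private guarantee (Theorem D.11) needs a well-specified parametric model fitted by strongly convex risk minimisation. We ask whether *every* CPE can be privatised, and how many more records this takes.

Existing tools do not settle the question. Sample-and-aggregate (Nissim et al., 2007) and its refinements (Steinke and Steinke, 2025) suit low-dimensional outputs, whereas a CPE is a whole function. The label-private reduction of Bassily et al. (2018) loses a factor $\tilde O(\sqrt{V/\alpha})$, for VC dimension $V$ and error $\alpha$. Closest to our question is the reduction of Hopkins et al. (2022), which runs a learner on all relabellings of a public sample and privately selects one output. Selection multiplies the sample size by a power of the inverse target error, and so degrades the rate. Afzali et al. (2026) give a black-box reduction for a different task, distribution learning under approximate DP. Private rates are also known in particular nonparametric settings (Zhao et al., 2025; Xue and Yu, 2026).

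We ***prove that, under a density bound, every CPE can be privatised with logarithmic overhead***, almost preserving all quasi-convex pointwise losses at once. We ***prove a matching lower bound***, and ***show that without the density bound the cost is quadratic***. The method also privatises estimators in arbitrary metric spaces. In addition, it extends the square-root rate for pure-DP release of linear queries (Fitzsimons, 2026; Zou, 2026) to U-statistics of any degree. Our results concern sample size, and the algorithms take exponential time.

Our main tool is the information bottleneck (Witsenhausen and Wyner, 1975; Tishby et al., 1999). The Gibbs form of its solutions is known, as is its link to strong data processing inequalities (Anantharam et al., 2013). Mir (2012) observed that optimal rate-distortion channels are exponential mechanisms. Our step is to apply the bottleneck to the channel that draws a slightly noisy subsample, and then remove the prior by the minimax theorem.

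## 2. Background and Notation

Records $(X,Y,\overline Y)$ are drawn i.i.d. from $\mathbb P$, with $X\in\chi$ and $Y\in\{-1,1\}$. The sensitive attribute $\overline Y$ lies in a set $\Sigma$ of size $k\ge2$. In statements about fairness, $\Sigma=\{-1,1\}$, and we write

$$\pi=\mathbb P(Y=1)>0,\qquad \eta(x)=\mathbb P(Y=1\mid x),\qquad \overline\eta(x)=\mathbb P(\overline Y=1\mid x,Y=1).$$

The cost-sensitive risk of a classifier $f$ is $c\,\mathbb P(f=1,Y=-1)+(1-c)\,\mathbb P(f=-1,Y=1)$. For Equality of Opportunity, Menon and Williamson subtract $\lambda$ times the analogous risk for predicting $\overline Y$ given $Y=1$, with cost $\overline c$. Here $c,\overline c\in(0,1)$ and $\lambda\in\mathbb R$. Up to a constant, the resulting objective is $-\mathbb E[s^*(X)\mathbb I\{f(X)=1\}]$, where

$$s^*(x)=\Big\{1-\frac\lambda\pi\big(\overline\eta(x)-\overline c\big)\Big\}\eta(x)-c.$$

The BOC is thus $f^*=\operatorname{sign}\circ s^*$, with $\operatorname{sign}(0)=-1$, and

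$$\operatorname{regret}(f)=\mathbb E_X\big[|s^*(X)|\,\mathbb I\{f(X)\ne f^*(X)\}\big].\tag{1}$$

The plug-in classifier substitutes estimates of $\pi,\eta,\overline\eta$ into $s^*$. Only the last estimate reads the attributes. We denote it by $\mathcal A$: an arbitrary map from $m$ records to a function $\chi\to[0,1]$. A randomised $\mathcal A$ is covered by attaching an independent public seed to each record.

**Definition 2.1** *An algorithm is **private** if changing one sensitive attribute, with everything else fixed, changes the probability of any output event by a factor of at most $e^{\epsilon_p}$.*

Throughout, $\epsilon_p,\xi,\tau\in(0,1]$ and logarithms are natural. A *loss* is a measurable map $\ell:\chi\times[0,1]\to[0,1]$ such that each $\ell(x,\cdot)$ is quasi-convex, meaning that its sublevel sets are intervals. Examples are $|v-\overline\eta(x)|$, its square, and $\mathbb I\{|v-\overline\eta(x)|\ge\epsilon\}$. The last is the error by which Khurana et al. measure a CPE.

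**Definition 2.2** *A CPE $\mathcal M$ on $n$ records **$(\xi,\tau)$-imitates** $\mathcal A$ on $\mathbb P$ if, for every loss $\ell$,*

$$\mathbb E\,\ell(X,\mathcal M(X))\le(1+\xi)\,\mathbb E\,\ell(X,\mathcal A(X))+\tau.$$

*Expectations are over the training samples, the algorithms' coins and a fresh $X\sim\mathbb P_X$.*

The loss may depend on $\mathbb P$ and is not given to $\mathcal M$.

**Problem 2.3** (**Black-box privatisation**) *How large must $n$ be for every $\mathcal A$ on $m$ records to have a private imitator on $n$ records?*

## 3. Theory

The answer depends on what is known about the features.

**Assumption 1** *$\mathbb P_X\le B\sigma$ for a public probability measure $\sigma$ and a constant $B\ge1$.*

*Remark: The strong density assumption of Khurana et al. (their Assumption 3) implies this with $\sigma$ uniform. We assume nothing about $\overline\eta$ or the stability of $\mathcal A$.*

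### 3.1 Upper Bound

Fix the public parts of the $n$ records, and call $b\in\Sigma^n$ a *column* of attributes. Let $I$ be a uniformly random $m$-tuple of distinct indices. For $z=(I,u)$ with $u\in\Sigma^m$, let $h_z$ be the output of $\mathcal A$ on the records $I$ with attributes $u$. With $\kappa=\xi/4$, define

$$F_{b,x}(t)=\Pr_I\big[h_{(I,b_I)}(x)\le t\big],\qquad E_{b,b'}=\Big\{x:\sup_t|F_{b,x}(t)-F_{b',x}(t)|>\kappa\Big\}.$$

Thus $E_{b,b'}$ is the region where $\mathcal A$ behaves differently on subsamples of the two columns. Write $F^{-1}(v)=\inf\{t:F(t)\ge v\}$.

> **Algorithm 1** Privatising an arbitrary CPE
>
> **Input:** $n$ records; CPE $\mathcal A$; measure $\sigma$; parameters $\xi,\epsilon_p$
>
> **Compute:** from public data alone, a private stochastic matrix $M(b'\mid b)$ minimising $\max_b\sum_{b'}M(b'\mid b)\,\sigma(E_{b,b'})$. This is a linear program.
>
> **Privatise:** draw $b'\sim M(\cdot\mid b)$, where $b$ is the true column
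>
> **Return:** $x\mapsto F_{b',x}^{-1}(U)$, with $U$ uniform on $(\kappa,1-\kappa)$

Algorithm 1 is private by construction. The task is to show that the linear program has a small value.

Fix $\rho\in(0,1]$. Let $Q_b$ be the law of $(I,u)$, where $u$ is $b_I$ with each entry independently replaced by a uniform symbol with probability $\rho/m$. It is within total variation $\rho$ of the law of $(I,b_I)$. For a distribution $\nu$ on columns, put $\nu Q=\sum_b\nu(b)Q_b$. Call $\nu$ *$r$-contracting* if

$$r\,\mathrm{KL}(\nu'Q\,\|\,\nu Q)\le\mathrm{KL}(\nu'\,\|\,\nu)\quad\text{for all }\nu'.$$

**Lemma 3.1** *Let $r\ge1$ and $n\ge 2rm\log(km/\rho)/\epsilon_p$. Let $\emptyset\ne\mathcal S\subseteq\Sigma^n$ and $\Lambda:\mathcal S^2\to\mathbb R$. Suppose $\mathbb E_{\nu\otimes\nu}\Lambda\le v$ for every $r$-contracting $\nu$ on $\mathcal S$. Then some private $M:\Sigma^n\to\mathcal S$ satisfies $\mathbb E\,\Lambda(b,M(b))\le v$ for every $b\in\mathcal S$.*

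**Theorem 3.2** *Algorithm 1 $(\xi,\tau)$-imitates $\mathcal A$ on every $\mathbb P$ satisfying Assumption 1, provided*

$$n\ge\frac{576\,m}{\epsilon_p\,\xi^2}\,\log\frac{24km}{\xi}\,\log\frac{192B}{\xi\tau}.$$

*Proof sketch:* The bottleneck splits any prior on columns into $r$-contracting components, and the identity of the component turns out to be private. This gives Lemma 3.1. Within a component, subsample averages concentrate like means of $r$ independent draws, so $E_{b,b'}$ is small. Complete proofs are in section B of the supplement.

### 3.2 Lower Bounds

**Theorem 3.3** *There are absolute constants $c_0>0$ and $m_0$ such that the following hold for $k=2$, $m\ge m_0$ and $\tau\le\epsilon_p^2m^{-3}$.*

*(i) Let $B\ge2$ and $D=\log(B/\tau)$. For some finite $\chi$, some $\sigma$ and some $\mathcal A$, private $(1,\tau)$-imitation on all $\mathbb P$ satisfying Assumption 1 requires*

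$$n\ge c_0\,\frac{mD}{\epsilon_p}\log\frac m{40D}.$$

*(ii) For some finite $\chi$ and some $\mathcal A$, private $(1,\tau)$-imitation on all $\mathbb P$ requires $n\ge c_0\,m^2/\epsilon_p^2$.*

*Both bounds also hold for an easier task. The private algorithm knows $\eta$ and $\pi$, and may output any classifier. At $\lambda=c=\overline c=\frac12$, its expected regret must be at most $\tau$ plus twice that of the plug-in classifier built from $\mathcal A,\eta,\pi$.*

*Proof sketch:* A rare test point asks whether a set of feature values contains one at which $\overline Y=1$ can occur. A sample of size $m$ answers this. A private algorithm, which does not know the question in advance, cannot reveal enough about each feature value to do so. See section C of the supplement.

In the setting of part (i), with $\xi=1$ and $\log(B/\tau)\le\sqrt m$, the answer to Problem 2.3 is therefore

$$n=\Theta\Big(\frac m{\epsilon_p}\,\log m\,\log\frac B\tau\Big).$$

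### 3.3 Removing the Density Assumption

Part (ii) is tight up to one logarithm.

**Theorem 3.4** *For $k=2$, every $\mathcal A$ has a private $(\xi,\tau)$-imitator on all $\mathbb P$ that uses $O\big(\frac{m^2}{\epsilon_p^2\xi^2}\log\frac{2m}{\xi\tau}\big)$ records.*

There are two ways to avoid the quadratic cost. The first is to have more feature vectors, without labels or attributes.

**Theorem 3.5** *Let $n$ be as in Theorem 3.2 with $B=4$. Let $\sigma$ be the empirical measure of at least $\frac{32}\tau\big(2n\log k+\log\frac4\tau\big)$ further draws from $\mathbb P_X$. Then Algorithm 1 $(\xi,\tau)$-imitates $\mathcal A$ on every $\mathbb P$.*

The second is to measure error in a known metric, such as the supremum norm.

**Theorem 3.6** *Let $\mathcal A$ take values in any metric space $(\Theta,d)$. Fix $\Delta>0$, $\delta\in(0,1)$ and an integer $q\ge1$. Let*

$$r=\max\Big\{26\log\tfrac3\delta,\ \tfrac43(1+m\log k)^{1/q}\Big\},\qquad n\ge\frac{2rm\log(16km)}{\epsilon_p}.$$

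*There is a private $\mathcal M$ such that, for all $\mathbb P$ and all $\theta\in\Theta$,*

$$\Pr[d(\mathcal A,\theta)>\Delta]\le\tfrac18\quad\Longrightarrow\quad\Pr[d(\mathcal M,\theta)>(8q+15)\Delta]\le\delta.$$

These three results are proved in section D of the supplement.

## 4. Fairness under Differential Privacy

Let $\hat\eta$ and $\hat\pi>0$ be fitted on a separate sample of pairs $(X,Y)$. Let $\hat f$ and $\hat f^{priv}$ be the plug-in classifiers that estimate $\overline\eta$ by $\mathcal A$ and by a $(\xi,\tau)$-imitator respectively.

**Corollary 4.1** *For every $(\lambda,c,\overline c)$,*

$$\mathbb E\operatorname{regret}(\hat f^{priv})\le(1+\xi)\,\mathbb E\operatorname{regret}(\hat f)+\Big(1+\frac{|\lambda|}\pi\Big)\tau.$$

*In each group $a$, the expected true positive rates of the two classifiers differ by at most $\xi+\tau/\mathbb P(Y=1,\overline Y=a)$.*

*Proof.* Condition on $\hat\eta,\hat\pi$. The plug-in score at $x$ is affine in the estimate of $\overline\eta(x)$, so the indicator of either decision is monotone in it. Since $|s^*|\le1+|\lambda|/\pi$, the integrand of (1) divided by this constant is a loss. For the second claim, use the two losses given by $\mathbb P(Y=1,\overline Y=a\mid x)$ times the indicator of each decision. ∎

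One private release thus serves the whole hyper-parameter sweep. Under Assumption 1, any non-private regret rate $O(m^{-\gamma})$ becomes

$$O\big((\log^2n/(n\epsilon_p))^{\gamma}\big),$$

on taking $\xi=1$, $\tau=n^{-\gamma}$ and $m$ of order $n\epsilon_p/\log^2n$. Consistency is preserved whenever $n\epsilon_p\to\infty$, by letting $m=1/\tau$ grow slowly. The argument also applies to Demographic Parity, whose score is likewise affine in the attribute's regression function.

## 5. Conclusion and Future Work

The privatisation step of DP Plug-in can be carried out for every CPE. Its worst-case cost is $m/\epsilon_p$ times two logarithms under a density bound, and about $(m/\epsilon_p)^2$ without one. We do not know whether Theorem 3.2 can be attained in polynomial time with oracle access to $\mathcal A$. The exact cost for larger $\tau$, and the necessity of the trade-off in $q$ in Theorem 3.6, also remain open.

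---

# Supplement

## A. Background

We use four standard facts.

**(F1)** Pinsker's inequality: $2(\mathbb E_P\phi-\mathbb E_{P'}\phi)^2\le\mathrm{KL}(P\|P')$ for $[0,1]$-valued $\phi$.

**(F2)** For any event $V$, $\mathrm{KL}(P\|P')\ge P(V)\log\frac1{P'(V)}-\log2$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le\frac{(p-p')^2}{p'(1-p')}$.

**(F3)** Suppose each $g_j(b)$ changes by at most $s$ when one entry of $b$ changes. Then drawing $j$ with probability proportional to $p_je^{g_j(b)}$ is $2s$-DP (McSherry and Talwar, 2007).

**(F4)** Let $W$ be the average of a $[0,1]$-valued function over all $m$-tuples of distinct records among $n$ i.i.d. records. Then $\Pr[W-\mathbb EW\ge t]\le e^{-2\lfloor n/m\rfloor t^2}$ and $\operatorname{Var}W\le1/(4\lfloor n/m\rfloor)$. Both follow from writing $W$ as an average of means of $\lfloor n/m\rfloor$ independent terms (Hoeffding, 1963).

Estimators, and distances between their outputs, are assumed measurable. We solve each linear program by its optimiser of least Euclidean norm, which is measurable in the public data.

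**Lemma A.1** *Let $V\in[0,1]$ have distribution function $F$, and let $U$ be uniform on $(\kappa,1-\kappa)$, with $\kappa=\xi/4$. Suppose that $W\in[0,1]$ satisfies*

$$F^{-1}(U-\kappa)\le W\le F^{-1}(U+\kappa)\tag{2}$$

*outside an event of probability $\tau'$. Then $\mathbb E\ell(W)\le(1+\xi)\mathbb E\ell(V)+\tau'$ for every quasi-convex $\ell:[0,1]\to[0,1]$.*

*Proof.* Write $\{\ell>t\}$ as the disjoint union of an initial segment $J^-$ and a final segment $J^+$ of $[0,1]$. Under (2), $W\in J^\pm$ implies $F^{-1}(U\pm\kappa)\in J^\pm$. The variables $U\pm\kappa$ lie in $(0,1)$ and have density at most $1/(1-2\kappa)\le1+\xi$. Hence

$$\Pr[\ell(W)>t]\le(1+\xi)\Pr[\ell(V)>t]+\tau'.$$

Integrate over $t\in[0,1]$. ∎

## B. Upper Bound

### B.1 Proof of Lemma 3.1

**Decomposing a prior.** Let $\mu$ have full support on $\mathcal S$. On the simplex over $\mathcal S$, consider the continuous function

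$$\psi(\nu)=rH(\nu Q)-H(\nu),$$

where $H$ is entropy. By compactness and Carathéodory's theorem, its lower convex envelope at $\mu$ equals $\sum_jp_j\psi(\nu_j)$ for a finite decomposition $\mu=\sum_jp_j\nu_j$ with all $p_j>0$.

Since $\mu$ is an interior point, the envelope has a supporting hyperplane there. So some $a\in\mathbb R^{\mathcal S}$ satisfies $\psi(\nu)\ge\langle a,\nu\rangle$ for all $\nu$, with equality at every $\nu_j$.

For every $b\in\Sigma^n$ define

$$g_j(b)=\sum_zQ_b(z)\log(\nu_jQ)(z).$$

This is finite because every entry of $Q$ is positive. On $\mathcal S$, let $\tilde\nu_j(b)=e^{a(b)+rg_j(b)}/Z_j$, where $Z_j$ normalises. Since $H(\nu Q)=-\langle g_j,\nu\rangle-\mathrm{KL}(\nu Q\|\nu_jQ)$, we have

$$0\le\psi(\nu)-\langle a,\nu\rangle=\mathrm{KL}(\nu\|\tilde\nu_j)-\log Z_j-r\,\mathrm{KL}(\nu Q\|\nu_jQ).\tag{3}$$

Taking $\nu=\tilde\nu_j$ gives $\log Z_j\le0$. Taking $\nu=\nu_j$, where equality holds, gives $\log Z_j=\mathrm{KL}(\nu_j\|\tilde\nu_j)\ge0$. Therefore $Z_j=1$ and

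$$\nu_j(b)=e^{a(b)+rg_j(b)}.\tag{4}$$

Now (3) says that $\nu_j$ is $r$-contracting.

**A mechanism for this prior.** Given any $b\in\Sigma^n$, draw $j$ with probability proportional to $p_je^{rg_j(b)}$, and output $b'\sim\nu_j$. For $b\in\mathcal S$, (4) shows that the probability of $j$ is proportional to $p_j\nu_j(b)$. So if $b\sim\mu$, then conditionally on $j$ the columns $b,b'$ are independent with law $\nu_j$. Hence $\mathbb E\Lambda(b,b')\le v$.

**Privacy.** Each $Q_b(I,u)$ equals $\Pr[I]$ times a product of $m$ factors in $[\rho/(km),1]$, one per entry of $u$. Changing one entry of $u$ therefore changes $Q_b(I,u)$ by a factor of at most $km/\rho$. The same holds for the mixture $\nu_jQ$.

Suppose two columns differ only at index $i$. Couple their noisy subsamples by using the same $I$ and the same replacements. The subsamples differ in at most one entry, and only if $i\in I$, which has probability $m/n$. So $g_j$ changes by at most $\frac mn\log\frac{km}\rho$. By (F3) and the bound on $n$, the mechanism is private.

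**Removing the prior.** Private stochastic matrices form a compact polytope. We have shown that

$$\min_M\sum_{b,b'\in\mathcal S}\mu(b)M(b'\mid b)\Lambda(b,b')\le v$$

for every $\mu$ of full support. By continuity this holds for every $\mu$. Von Neumann's minimax theorem then gives one $M$ that works for all $b\in\mathcal S$. ∎

### B.2 Concentration

**Lemma B.1** *Let $\nu$ be $r$-contracting, let $\phi(z)\in[0,1]$, and let $a>0$. Then*

$$\nu\{b:\mathbb E_{Q_b}\phi-\mathbb E_{\nu Q}\phi\ge a\}\le e^{-2ra^2},$$

*and likewise for the lower tail.*

*Proof.* Let $W$ be this set, assume $\nu(W)>0$, and let $\nu'=\nu(\cdot\mid W)$. By (F1),

$$\log\frac1{\nu(W)}=\mathrm{KL}(\nu'\|\nu)\ge r\,\mathrm{KL}(\nu'Q\|\nu Q)\ge2ra^2.\qquad∎$$

### B.3 Proof of Theorem 3.2

Set

$$a=\rho=\frac\kappa6=\frac\xi{24},\qquad r=\frac1{2a^2}\log\frac{8B}{a\tau}.$$

The hypothesis on $n$ is then that of Lemma 3.1.

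Fix an $r$-contracting $\nu$ and a point $x$. Let $G_b$ and $G$ be the distribution functions of $h_z(x)$ under $Q_b$ and $\nu Q$. Put $t_i=G^{-1}(ia)$ for integers $1\le i\le1/a$, and consider the at most $2/a$ events $\{h_z(x)\le t_i\}$ and $\{h_z(x)<t_i\}$.

We have $G(t_i-)\le ia\le G(t_i)$. So if $Q_b$ and $\nu Q$ agree to within $a$ on all these events, monotonicity gives $\|G_b-G\|_\infty\le2a$. In that case $\|F_{b,x}-G\|_\infty\le2a+\rho=\kappa/2$. By Lemma B.1, this fails with $\nu$-probability at most $\frac4ae^{-2ra^2}$. Thus

$$\Pr_{\nu\otimes\nu}[x\in E_{b,b'}]\le\frac8ae^{-2ra^2}=\frac\tau B.$$

Integrate over $x\sim\sigma$, and apply Lemma 3.1 with $\mathcal S=\Sigma^n$ and $\Lambda(b,b')=\sigma(E_{b,b'})$. The linear program in Algorithm 1 has value at most $\tau/B$. By Assumption 1,

$$\mathbb E\,\mathbb P_X(E_{b,b'})\le\tau.\tag{5}$$

For $x\notin E_{b,b'}$, the output $F^{-1}_{b',x}(U)$ satisfies (2) with $F=F_{b,x}$. Lemma A.1, applied conditionally on the sample, $b'$ and $x$, gives

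$$\mathbb E_U\,\ell\big(x,F^{-1}_{b',x}(U)\big)\le(1+\xi)\,\mathbb E_I\,\ell\big(x,h_{(I,b_I)}(x)\big)+\mathbb I\{x\in E_{b,b'}\}.$$

The records indexed by $I$ form an i.i.d. sample of size $m$. Taking expectations and using (5) finishes the proof. ∎

### B.4 Release of U-Statistics

**Corollary B.2** *Let $\Phi$ be a finite family of functions $\Sigma^m\to[0,1]$, and let $a,\delta\in(0,1)$. Suppose*

$$n\ge\frac{16m}{\epsilon_pa^2}\log\frac{4km}a\,\log\frac{4|\Phi|}\delta.$$

*Then some private mechanism maps every $b$ to a column $b'$ that, with probability at least $1-\delta$, satisfies $\max_{\phi\in\Phi}|\mathbb E_I\phi(b'_I)-\mathbb E_I\phi(b_I)|\le a$.*

*Proof.* Take $\rho=a/4$ and $r=8a^{-2}\log(4|\Phi|/\delta)$. Let $\Lambda$ be the indicator of failure. Failure requires $b$ or $b'$ to deviate by at least $a/4$, in the sense of Lemma B.1, for some $\phi$. So $\mathbb E_{\nu\otimes\nu}\Lambda\le4|\Phi|e^{-ra^2/8}=\delta$ for every $r$-contracting $\nu$. Apply Lemma 3.1. ∎

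For $m=1$ this is the rate of Fitzsimons (2026), up to the $1/a$ inside the logarithm. The new feature is the near-linear dependence on the degree $m$.

## C. Lower Bounds

We prove Theorem 3.3. We may assume $n\le m^2/\epsilon_p^2$, since otherwise both bounds hold. Set $p=160/m$ and $\alpha=100\tau$.

For (i), take $K=\lfloor D/(8p)\rfloor$, so that $D/16\le Kp\le D/8$. For (ii), $K$ is a large integer chosen at the end, with $Kp\ge\log m$. Since $D\ge3\log m$, we have $Kp\to\infty$ in both cases. All $o(1)$ terms refer to $m\to\infty$, uniformly in the other parameters.

### C.1 The Distributions

Let $\chi$ be the disjoint union of $[K]$, whose points we call *cells*, and its power set, whose points we call *questions*. Given $T\subseteq[K]$, let $R^0$ be a uniform subset of $[K]\setminus T$. Let $R^1$ contain each cell independently with probability $(1-p)/2$. Under $\mathbb P_T$:

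- $X$ is a uniform cell with probability $1-\alpha$, and is $R^0$ or $R^1$ with probability $\alpha/2$ each.
- On cells, $\eta=1$ and $\overline\eta(x)=\frac13\mathbb I\{x\in T\}$.
- On questions, $\eta=\frac12$ and $\overline\eta(x)=\mathbb I\{x\cap T\ne\emptyset\}$.
- $Y$ and $\overline Y$ are independent given $X$.

Neither $\eta$ nor $\pi=1-\alpha/2$ depends on $T$. Draw $T$ by including each cell independently with probability $p$. Call $T$ *typical* if $Kp/2\le|T|\le2Kp$, which has probability $1-o(1)$.

Let $\sigma$ be the equal mixture of a uniform cell and $R^1$. For typical $T$, the density of $R^0$ with respect to $R^1$ is at most $2^{|T|}(1-p)^{-K}\le e^{4Kp}$. In case (i), the density of $\mathbb P_X$ with respect to $\sigma$ is therefore at most

$$\max\{2,\ 100\tau(e^{D/2}+1)\}\le B.$$

So Assumption 1 holds for typical $T$.

### C.2 The Estimator

Let $\hat T\subseteq T$ be the set of sampled cells with $\overline Y=1$. The estimator $\mathcal A$ outputs $0$ on cells and $\mathbb I\{x\cap\hat T\ne\emptyset\}$ on questions.

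It is always correct on $R^0$. For typical $T$, we have $|R^1\cap T|\ge|T|/4\ge Kp/8$ with probability $1-o(1)$. In that case each training record reveals a cell of $R^1\cap T$ with probability at least $p/32$. So $\mathcal A$ errs on $R^1$ with probability at most $e^{-5}+o(1)\le0.01$.

A private algorithm yields a guess $\varphi(x)\in\{0,1\}$ of $\overline\eta(x)$ on questions, as follows. Let $\mathrm{err}$ be the probability that $X$ is a question and the guess is wrong, for a typical $T$.

*For an imitator,* let $\varphi=\mathbb I\{\mathcal M\ge\frac12\}$ and use the loss $\mathbb I\{|v-\overline\eta(x)|\ge\frac12\}$. The estimator $\mathcal A$ incurs no loss on cells, so $\mathrm{err}\le0.01\alpha+\tau$.

*For a classifier $f$,* let $\varphi=\mathbb I\{f=-1\}$. At $\lambda=c=\overline c=\frac12$, the plug-in score with estimate $v\in[0,1]$ is positive on cells and equals $(\frac12-v)/(4\pi)$ on questions. So the plug-in classifier has no regret on cells, and $|s^*|=1/(8\pi)$ on questions. By (1), $\mathrm{err}\le0.01\alpha+8\tau$.

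In both cases $\mathrm{err}\le0.09\alpha$. Averaging over $T$, and noting that $R^1$ meets $T$ with probability $1-o(1)$, we obtain

$$\Pr[\varphi(R^0)=1]+\Pr[\varphi(R^1)=0]\le0.18+o(1).\tag{6}$$

### C.3 The Information Bound

Condition on the event that no training feature is a question. This event is independent of $T$ and has probability at least $1-\alpha n\ge1-100/m$, so (6) still holds. The features are now uniform cells, independent of $T$.

Let $Z$ consist of the features and the private output. By (6) and (F1), for large $m$,

$$\mathrm{KL}\big((Z,R^0)\,\|\,(Z,R^1)\big)\ge2(3/4)^2>1.$$

Let $n_i$ count the records in cell $i$, and let $T_i=\mathbb I\{i\in T\}$. Changing $T_i$ affects only the attributes of those $n_i$ records. By group privacy and Bayes' rule,

$$pe^{-\epsilon_pn_i}\le\Pr[T_i=1\mid Z,T_{-i}]\le pe^{\epsilon_pn_i}.$$

The first $i-1$ coordinates of $R^0$ depend only on $T_{-i}$ and independent coins. So the same bounds hold for $p_i=\Pr[T_i=1\mid Z,R^0_{<i}]$.

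Given $Z$ and the earlier coordinates, cell $i$ belongs to $R^0$ with probability $(1-p_i)/2$. For $R^1$ this probability is always $(1-p)/2$. The chain rule and (F2) give

$$1\le2\sum_i\mathbb E(p_i-p)^2\le2Kp^2\,\mathbb E\big(e^{\epsilon_pn_1}-1\big)^2,\qquad n_1\sim\mathrm{Bin}(n,1/K).\tag{7}$$

*Part (i).* We have $2Kp^2\le40D/m$. Since $e^{2\epsilon_p}-1\le7\epsilon_p$, we also have $\mathbb Ee^{2\epsilon_pn_1}\le e^{7\epsilon_pn/K}$. So (7) gives

$$n\ge\frac K{7\epsilon_p}\log\frac m{40D},$$

and $K\ge mD/2560$.

*Part (ii).* As $K\to\infty$,

$$K\,\mathbb E(e^{\epsilon_pn_1}-1)^2\to n(e^{\epsilon_p}-1)^2\le3n\epsilon_p^2.$$

Choose $K$ so large that the left side is at most $4n\epsilon_p^2$ for every $n\le m^2/\epsilon_p^2$. Then (7) gives $n\ge1/(8p^2\epsilon_p^2)$. ∎

## D. Removing the Density Assumption

### D.1 Proof of Theorem 3.4

Apply randomised response (Warner, 1965) to each attribute $b_i\in\{-1,1\}$, and divide the result by $\tanh(\epsilon_p/2)$. Given the data, this yields independent $\tilde b_i$ with mean $b_i$ and variance at most $9/\epsilon_p^2$. Everything below is post-processing. Fix $x$, and let $F$ be the distribution function of $\mathcal A(x)$ under $\mathbb P^m$.

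**Estimating $F(t)$.** Take a block of $s=\lceil400m^2/(\epsilon_p\kappa)^2\rceil$ records. Consider the fraction of its $m$-tuples on which $\mathcal A(x)\le t$. This is a multilinear polynomial $G$ in the attributes, with public coefficients. We use the standard unbiased estimate

$$G(\tilde b)=\sum_{S\subseteq[s]}\partial_SG(b)\prod_{i\in S}(\tilde b_i-b_i).$$

Each tuple containing $S$ contributes a derivative of size at most $1$, and other tuples contribute nothing. So $|\partial_SG(b)|\le(m/s)^{|S|}$. The terms of the sum are orthogonal given the data. With (F4), $G(\tilde b)$ therefore has mean $F(t)$ and variance at most

$$\exp\Big(\frac{9m^2}{\epsilon_p^2s}\Big)-1+\frac m{2s}\le\frac{\kappa^2}{16}.$$

Let $\hat F(t)$ be the median of these estimates over an odd number $J$ of disjoint blocks. By the inequalities of Chebyshev and Hoeffding, $\Pr[|\hat F(t)-F(t)|\ge\kappa/2]\le e^{-J/8}$ for each fixed $t$.

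**Candidates.** Draw $U$ uniformly from $(\kappa,1-\kappa)$. Take $s_0=\lceil\kappa^{-1}\log(2/\tau)\rceil$ further disjoint $m$-tuples, and list the values $\mathcal A(x)$ under all $2^m$ assignments of attributes to each.

The list is public, and it includes $s_0$ independent draws from $F$. With probability at least $1-\tau/2$, one of them lies in $[F^{-1}(U),F^{-1}(U+\kappa)]$. In that case so does $t^\circ$, the least candidate with $F(t^\circ)\ge U$.

**Search.** Run binary search for $t^\circ$ with $\hat F$ in place of $F$, but stop and output $t$ as soon as $|\hat F(t)-U|\le\kappa/2$.

Condition on $U$ and the list. The exact search visits a fixed set of at most $m+s_0$ candidates. For a suitable $J=O(\log\frac{2m}{\xi\tau})$, the error of $\hat F$ is below $\kappa/2$ at all of them with probability at least $1-\tau/2$. On this event every comparison that does not stop the search is correct. So the output is either $t^\circ$ or a point $t$ with $|F(t)-U|<\kappa$. Either way (2) holds.

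Apply Lemma A.1 for each $x$ and integrate. The total number of records, $Js+ms_0$, is as claimed. ∎

### D.2 Proof of Theorem 3.5

Section B.3 uses Assumption 1 only to obtain (5). With $B=4$, it gives $\mathbb E\,\sigma(E_{b,b'})\le\tau/4$.

Let $N$ be the number of extra features. The $k^{2n}$ sets $E_{b,b'}$ do not depend on them. For a fixed set $E$ with $\mathbb P_X(E)>\tau/4$, the Chernoff bound gives

$$\Pr[\sigma(E)<\mathbb P_X(E)/2]\le e^{-N\tau/32}.$$

So with probability at least $1-\tau/4$, all these sets satisfy $\mathbb P_X(E)\le2\sigma(E)+\tau/4$. Hence $\mathbb E\,\mathbb P_X(E_{b,b'})\le\frac\tau2+\frac\tau4+\frac\tau4$, which is (5). ∎

### D.3 Proof of Theorem 3.6

Rescale the metric so that $2\Delta=1$, write $\mathbb B(\cdot,\cdot)$ for closed balls, and take $\rho=1/16$. Let $\mathcal H$ be the finite set of outputs $h_z$. Let $\mathcal S$ consist of the columns $b$ for which some $\theta_b\in\mathcal H$ satisfies

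$$Q_b\{d(h_z,\theta_b)\le1\}\ge\tfrac34,$$

and fix one such $\theta_b$ for each. These objects are public. If $\mathcal S$ is empty, output a fixed point. Otherwise we will apply Lemma 3.1 and output $\theta_{b'}$.

**An entropy recursion.** Let $\nu$ be $r$-contracting on $\mathcal S$. Define

$$H_j=\inf_w\ \mathbb E_{b\sim\nu}\log\frac1{w(\mathbb B(\theta_b,j))},$$

where $w$ ranges over distributions on $\mathcal H$. The uniform law on pairs $z$ dominates $k^{-m}Q_b$ for every $b$. Taking $w$ to be the law of $h_z$ for uniform $z$ gives $H_1\le1+m\log k$.

Given $w$ with finite objective, draw $b\sim\nu$. Then draw, independently, $z\sim Q_b$ and $C\sim w(\cdot\mid\mathbb B(\theta_b,j))$. Applying contraction to the law of $b$ given $C$ bounds the mutual information:

$$r\,\mathrm I(C;z)\le\mathrm I(C;b)\le\mathbb E\log\frac1{w(\mathbb B(\theta_b,j))}.$$

Let $w'$ be the law of $C$, and put $\mathbb B_z=\mathbb B(h_z,j+1)$. Given $b$, with probability at least $\frac34$ we have $d(h_z,\theta_b)\le1$, and then $C\in\mathbb B_z\subseteq\mathbb B(\theta_b,j+2)$. By (F2),

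$$\mathrm I(C;z)\ge\mathbb E\Big[\mathbb I\{C\in\mathbb B_z\}\log\frac1{w'(\mathbb B_z)}\Big]-\log2\ge\tfrac34H_{j+2}-\log2.$$

Thus $H_{j+2}\le\frac43(H_j/r+\log2)$. Iterating $q$ times, and using the choice of $r$ (in particular $r\ge25$), gives $H_{2q+1}<2$.

**Concentration.** By Jensen's inequality and averaging, some $\theta_0\in\mathcal H$ satisfies $\nu\{d(\theta_b,\theta_0)\le2q+1\}\ge e^{-2}$. Let $V=\{z:d(h_z,\theta_0)\le2q+2\}$.

These nearby columns have $Q_b(V)\ge\frac34$. Since $e^{-r/8}<e^{-2}$, Lemma B.1 forces $\nu Q(V)\ge\frac12$. Columns with $d(\theta_b,\theta_0)>2q+3$ have $Q_b(V)\le\frac14$, so by Lemma B.1 their mass is at most $e^{-r/8}$. Lemma 3.1 now gives a private mechanism with

$$\Pr[d(\theta_b,\theta_{b'})>4q+6]\le2e^{-r/8}\quad\text{for all }b\in\mathcal S.$$

**The true column.** Suppose $\Pr[d(\mathcal A,\theta)>\Delta]\le\frac18$. We have $\lfloor n/m\rfloor\ge5r$. By (F4), except with probability $e^{-r/26}$, at most a fraction $\frac3{16}$ of the tuples give an output outside $\mathbb B(\theta,\Delta)$. Then $Q_b\{d(h_z,\theta)\le\Delta\}\ge\frac34$, so $b\in\mathcal S$ and $d(\theta_b,\theta)\le3\Delta$.

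Altogether, $d(\theta_{b'},\theta)\le(8q+15)\Delta$ except with probability $3e^{-r/26}\le\delta$. ∎
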